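\documentclass[smallextended,envcountsect]{svjour3}
\usepackage[utf8]{inputenc}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{cite}

\journalname{}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sub}{\mathcal{N}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\Sharp}{\mathrm{Sharp}}

\begin{document}

\title{Complexity of Nonconvex Weak Sharp Minima under
  Quadratic Constraints and on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Nonconvex Weak Sharp Minima}
\institute{}
\maketitle

\begin{abstract}
  We determine the complexity of recognizing weak sharp minima of
  nonconvex problems with rational quadratic data. Fix a rational
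  $\beta>0$, and penalize a system of quadratic inequalities by the sum
  of the $\beta$th powers of the violations. Deciding whether a given
  rational solution is a local weak sharp minimizer of the penalty takes
  polynomial time for $\beta>1$, is $\AR$-complete for
  $1/2<\beta\le1$, and is $\AER$-complete for $\beta\le1/2$. In the last
  range, the problem stays hard on instances that satisfy the known
  primal and dual necessary conditions at all nearby solutions. Unless
  $\ER=\AR$, no universal condition that can be written down in
  polynomial time completes these conditions to a characterization. We
  deduce that recognizing weak sharp minima of quadratically constrained
  quadratic programs is $\AER$-complete, and that so is recognizing
  quadratic growth at possibly nonisolated minimizers under the
  Mangasarian--Fromovitz constraint qualification. The main tool is a
  normal form for $\AER$ in which the universal variable ranges over
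  finitely many simple solutions of a quadratic system. As an
  application, we obtain the same trichotomy for the negative part
  penalty on a prescribed set of entries of a matrix in a Stiefel
  manifold.
\end{abstract}

\section{Introduction}

A problem has weak sharp minima when its cost grows at least linearly
with the distance from the solution set \cite{BurkeFerris}. This
property and its higher order versions, also known as error bounds and
growth conditions, are standard hypotheses for exact penalization,
stability of solutions and convergence rates. One therefore wants to
recognize them from the data of a problem.

For convex problems, there are complete characterizations by generalized
derivatives, in linear spaces \cite{BurkeFerris,BNPS} and on Hadamard
manifolds \cite{LMWY}. For nonconvex problems with nonisolated
minimizers, conditions were developed by Ward \cite{Ward}, by
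Studniarski and Ward \cite{StudniarskiWard} and, for quadratic growth,
by Bonnans and Ioffe \cite{BonnansIoffe}. Karkhaneei and Mahdavi-Amiri
\cite{KM} gave a primal and a dual necessary condition on Riemannian
manifolds. In order to model a Cheeger type constant, they asked for
which $\beta$ the penalty $\sum_{i,j}\max\{-U_{ij},0\}^\beta$ has weak
sharp minima on the Stiefel manifold $St(n,k)$. They showed that the
dual condition holds for all $\beta<1$. The answer for $1<k<n$ turned
out to be $\beta\le1/2$; see Chen, He and Zhang \cite{CHZ}, and also
\cite{JMWC}. This leaves the question of what must be added to the
necessary conditions to obtain a test.

Here, we answer this question in the sense of computational complexity.
The relevant classes are the first two levels of the hierarchy of the
theory of the reals. The first level, $\AR$, consists of the properties
that can be rewritten in polynomial time as the validity of a system of
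polynomial conditions for all values of some real variables. The second
level, $\AER$, allows one alternation of quantifiers. For a system of
quadratic inequalities $g_i\le0$ and a fixed rational $\beta$, we prove
that deciding whether a given solution is a local weak sharp minimizer
of $\sum_i\max\{g_i,0\}^\beta$ is
\[
  \begin{array}{ll}
    \text{solvable in polynomial time}\quad & \text{if }\beta>1,\\
    \AR\text{-complete} & \text{if }1/2<\beta\le1,\\
    \AER\text{-complete} & \text{if }0<\beta\le1/2.
  \end{array}
\]
All data are rational. The same classification holds for the penalty of
\cite{KM} when the sum runs over a set of entries given in the input.

The last line is the main result. It holds even when both conditions of
\cite{KM} are satisfied, and even when one only has to distinguish the
exponent $1/2$ from an exponentially small one. For quadratically
constrained quadratic programs, it implies that weak sharpness of order
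one is $\AER$-complete. Under the Mangasarian--Fromovitz constraint
qualification, the jump from the first level to the second occurs
exactly at quadratic growth. We also show that, for $\beta=1$, the
primal necessary condition at one point is $\AER$-complete, although
weak sharpness itself is then in $\AR$.

Complexity results for local notions in optimization have mostly
concerned NP-hardness; see \cite{MurtyKabadi,AhmadiZhang}. The closest
results at the second level are those of B\"urgisser and Cucker
\cite{BC} on topological properties of semialgebraic sets and maps, of
Jungeblut, Kleist and Miltzow \cite{JKM} on the Hausdorff distance, and
of Schaefer and \v{S}tefankovi\v{c} \cite{SS}, whose complete problem is
our starting point. We know of no earlier result of this kind for error
bounds. The new difficulty is that every true sentence must be turned
into a system with exponent $1/2$. A direct encoding can have much worse
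singularities, because the set of witnesses jumps as the universal
variable moves. We overcome this by a normal form in which the universal
variable takes finitely many values and all solutions are
nondegenerate.

Section 2 collects definitions and tools from real algebraic geometry.
Section 3 studies residuals on Riemannian manifolds and gives the upper
bounds. The normal form is proved in Section 4, and the hardness results
in Section 5. Section 6 treats the Stiefel manifold, and Section 7
concludes.

\section{Error Bounds and Formulas over the Reals}

All manifolds are smooth and finite dimensional. We write
$a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. The notation $r\asymp r'$
means that each of the two functions is at most a constant multiple of
the other near the point considered. Constants, including those in
$O(\cdot)$, may depend on the instance.

\begin{definition}[weak sharp minima of order $m$]
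  Let $f$ be a real function on a Riemannian manifold $\M$, let
  $S\subset\M$, $\Omega:=\argmin_Sf$ and $m\ge1$. A point $p$ is a local
  weak sharp minimizer of order $m$ if $p\in\Omega$ and, for some
  $\alpha>0$,
  \[
    f(u)\ge f(p)+\alpha\dist(u;\Omega)^m
  \]
  for all $u\in S$ near $p$. It is a global one if this holds for all
  $u\in S$. By default, $m=1$ and $S=\M$. The case $m=2$ is called
  quadratic growth.
\end{definition}

Denote by $f^-(q;\cdot)$, $\hat\partial f(q)$, $\hat T_\Omega(q)$ and
$\hat N_\Omega(q)$ the contingent directional derivative, the Fr\'echet
subdifferential, the contingent cone and the Fr\'echet normal cone, and
by $\mathbb B$ the closed unit ball. For $m=1$ and $S=\M$, the necessary
conditions of \cite{KM} at $q\in\Omega$ are
\begin{gather}
  f^-(q;w)\ge\alpha\dist(w;\hat T_\Omega(q))
  \quad\text{for all }w\in T_q\M,\tag{P}\label{P}\\
  \alpha\mathbb B\cap\hat N_\Omega(q)\subset\hat\partial f(q).
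  \tag{D}\label{D}
\end{gather}
In finite dimensions, \eqref{P} implies \eqref{D}. Indeed,
$\hat N_\Omega(q)$ is the polar of $\hat T_\Omega(q)$, and
$\hat\partial f(q)$ consists of the linear minorants of $f^-(q;\cdot)$;
see \cite{RW}.

We say that a continuous function $r\ge0$ with $r(p)=0$ \emph{has
exponent $\beta$ at $p$} if
$\dist(u;r^{-1}(0))=O(r(u)^\beta)$ near $p$. It then has every smaller
positive exponent. For a finite system of inequalities $g_i\le0$, define
the residual and the penalty by
\[
  r:=\Big(\sum_i(g_i^+)^2\Big)^{1/2},\qquad
  f_\beta:=\sum_i(g_i^+)^\beta .
\]
An equation counts as two inequalities. Since $f_\beta\asymp r^\beta$, a
solution $p$ is a local weak sharp minimizer of $f_\beta$ if and only if
$r$ has exponent $\beta$ at $p$. Below, quadratic means of degree at
most two.

\begin{definition}[the recognition problem]
  Fix a rational $\beta>0$. An instance of $\Sharp(\beta)$ consists of a
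  system of quadratic inequalities on a Euclidean space, with rational
  coefficients, and a rational solution $p$. The question is whether $p$
  is a local weak sharp minimizer of $f_\beta$.
\end{definition}

We use the Turing model and polynomial time many-one reductions.
Formulas are built from polynomial equations and inequalities with
integer coefficients written in binary. The classes $\ER$, $\AR$ and
$\AER$ consist of the problems reducible to the truth over $\R$ of
sentences $\exists x\,\Phi$, $\forall x\,\Phi$ and
$\forall x\exists y\,\Phi$, respectively, where $x,y$ are vectors and
$\Phi$ is quantifier free. We need three known results.

\begin{proposition}\label{pro:known}
  \begin{enumerate}
  \item[(i)] \textup{\cite{Schaefer}} Deciding whether a quadratic map
    with integer coefficients has a zero in $[-1,1]^n$ is
    $\ER$-complete.
  \item[(ii)] \textup{\cite{SS}} There is a constant $d_0$ such that
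    deciding the sentences
    \begin{equation}\label{eq:sentence}
      \forall\xi\in[-1,1]^n\ \exists\eta\in[-1,1]^l:\quad h(\xi,\eta)=0,
    \end{equation}
    with $h$ an integer polynomial of degree at most $d_0$, is
    $\AER$-complete.
  \item[(iii)] \textup{\cite[Theorem 14.16]{BPR}} Fix bounds on the
    degrees and on the number of quantifier blocks. A prenex formula of
    length $L$ is then equivalent to a quantifier free formula whose
    polynomials have degrees and integer coefficients of bit length at
    most $2^{L^{O(1)}}$.
  \end{enumerate}
\end{proposition}

Part (i) is stated in \cite{Schaefer} for the unit ball; adding the
equation $\|x\|^2+x_0^2=1$ gives the version above. The next lemma is a
form of the known replacement of infinitesimal or generic parameters by
repeated squaring; compare \cite{Koiran,BC,SS}.

\begin{lemma}[small parameters]\label{lem:small}
  Fix bounds as in Proposition~\ref{pro:known}(iii). For a formula
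  $\Psi(\epsilon_1,\dots,\epsilon_\nu)$ of length $L\ge\nu$, there is an
  integer $M$, given by a fixed polynomial in $L$, such that the truth
  value of $\Psi$ is constant on
  \[
    \mathcal R:=\{\epsilon\in\R^\nu:\ 0<\epsilon_i\le
    \epsilon_{i-1}^{2^M}\text{ for }1\le i\le\nu\},
    \qquad\epsilon_0:=1/2 .
  \]
\end{lemma}

\begin{proof}
  Let $D=2^{L^{O(1)}}$ be the bound in
  Proposition~\ref{pro:known}(iii). Take $M$ with
  $2^M>2D+\nu\log_2(D+1)$, and consider a nonzero polynomial of the
  quantifier free formula. Order its monomials lexicographically,
  comparing the exponents of $\epsilon_\nu$ first, and let $\epsilon^a$
  be the least one. If $\epsilon^b$ is another one and $i$ is the last
  index with $a_i\ne b_i$, then on $\mathcal R$ we have
  \[
    \epsilon^b/\epsilon^a\le\epsilon_i\epsilon_{i-1}^{-D}\le2^{D-2^M}.
  \]
  There are at most $(D+1)^\nu$ monomials, with integer coefficients of
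  absolute value at most $2^D$. So, the term in $\epsilon^a$ determines
  the sign of the polynomial throughout $\mathcal R$. \qed
\end{proof}

One point of $\mathcal R$ is given by $\epsilon_i=w_{iM}$, where
\begin{equation}\label{eq:tower}
  2w_0=1,\qquad w_j=w_{j-1}^2\quad(1\le j\le\nu M).
\end{equation}

\begin{remark}\label{rem:modulus}
  Suppose that $\nu=1$ and that $\Psi(\epsilon)$ stays true when
  $\epsilon>0$ is decreased. By Lemma~\ref{lem:small}, $\Psi$ holds for
  some $\epsilon>0$ if and only if every $w$ satisfying
  \eqref{eq:tower} satisfies $\Psi(w_M)$. Thus, asking for an
  unspecified modulus or neighborhood does not take a condition out of
  $\AR$ or $\AER$.
\end{remark}

\section{Variational Analysis of Residuals on Riemannian Manifolds}

The following lemma moves error bounds from one manifold to another.

\begin{lemma}[transfer lemma]\label{lem:transfer}
  Let $r'$ and $r$ be nonnegative locally Lipschitz functions on
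  Riemannian manifolds $\M'$ and $\M$, vanishing at $p'$ and $p$. Let
  $\Sub\subset\M'$ be an embedded submanifold through $p'$, and let
  $\pi\colon\Sub\to\M$ be a submersion with $\pi(p')=p$. Suppose that,
  near $p'$,
  \[
    \dist(\cdot\,;\Sub)=O(r')\quad\text{on }\M',\qquad
    r'\asymp r\circ\pi\quad\text{on }\Sub .
  \]
  Then, for $0<\beta\le1$, $r'$ has exponent $\beta$ at $p'$ if and only
  if $r$ has exponent $\beta$ at $p$.
\end{lemma}

\begin{proof}
  Let $Z'$ and $Z$ be the zero sets. Near $p'$, we have
  $Z'=\pi^{-1}(Z)$. Choose charts in which $\Sub$ is a coordinate
  subspace and $\pi$ is a coordinate projection. Charts are locally
  bi-Lipschitz, so $\dist(u;Z')\asymp\dist(\pi(u);Z)$ for $u\in\Sub$.
  Hence, the bound for $r$ is equivalent to the bound for $r'$ at the
  points of $\Sub$. Suppose that the latter holds. For $u\in\M'$ near
  $p'$, take $u'\in\Sub$ at distance $O(r'(u))$ from $u$. Then
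  $r'(u')=O(r'(u))$, and
  $\dist(u;Z')=O(r'(u)+r'(u)^\beta)=O(r'(u)^\beta)$. \qed
\end{proof}

\begin{remark}[degree reduction]\label{rem:degree}
  A system of bounded degree can be made quadratic in polynomial time.
  One builds its monomials one factor at a time, with a new variable $z$
  and an equation $z=z'z''$ for each product. The new equations are
  triangular and define the graph of a polynomial map. By
  Lemma~\ref{lem:transfer}, with this graph as $\Sub$, the exponents in
  $(0,1]$ are unchanged.
\end{remark}

Above the exponent $1/2$, the distance function can be eliminated. The
two arguments below are known: sufficiency is the slope criterion
\cite{AzeCorvellec}, and necessity is the estimate used for sharp weakly
convex functions in \cite{DDMP}.

\begin{proposition}[gradient criterion]\label{pro:gradient}
  Let $r$ be the residual of finitely many $C^2$ inequalities
  $g_i\le0$ on a Riemannian manifold, let $r(p)=0$, and let
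  $1/2<\beta\le1$. Then, $r$ has exponent $\beta$ at $p$ if and only if
  there is $\gamma>0$ such that
  \begin{equation}\label{eq:gradient}
    \Big\|\sum_ig_i(u)^+\grad g_i(u)\Big\|\ge\gamma\,r(u)^{2-\beta}
    \quad\text{for all $u$ near }p.
  \end{equation}
\end{proposition}

\begin{proof}
  Where $r>0$, inequality \eqref{eq:gradient} says that
  $\|\grad r^\beta\|\ge\beta\gamma$. Suppose that it holds on a compact
  ball about $p$. Let $q$ minimize
  $r^\beta+\frac12\beta\gamma\,d(\cdot,u)$ on the ball. Then
  $\frac12\beta\gamma\,d(q,u)\le r(u)^\beta$, so $q$ is an interior
  point when $u$ is close to $p$. If $r(q)>0$, minimality gives
  $\|\grad r^\beta(q)\|\le\frac12\beta\gamma$, a contradiction. Thus,
  $r(q)=0$, and $r$ has exponent $\beta$.

  Conversely, suppose that $r$ has exponent $\beta$. Let $u$ be near
  $p$ with $r(u)>0$, and let $q$ be a nearest solution, at distance
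  $\rho=O(r(u)^\beta)$. The function
  $\ell:=\sum_i(g_i(u)^+/r(u))\,g_i$ satisfies $\ell(u)=r(u)$,
  $\grad\ell(u)=\grad r(u)$ and $\ell(q)\le0$. Its Hessian is bounded
  independently of $u$. Taylor's formula along a minimizing geodesic
  gives
  \begin{equation}\label{eq:taylor}
    r(u)\le\|\grad r(u)\|\,\rho+O(\rho^2).
  \end{equation}
  As $\beta>1/2$, we have $\rho^2=o(r(u))$. So,
  $\|\grad r(u)\|\ge r(u)/(2\rho)$ near $p$, which gives
  \eqref{eq:gradient}. \qed
\end{proof}

The criterion fails at $\beta=1/2$. The residual $r=|s(s-t^2)|$ on
$\R^2$ has exponent $1/2$ at the origin, but along $s=t^2/2$ we have
$r=t^4/4$ and $\|\nabla r\|=|t|^3$.

\begin{proposition}[upper bounds]\label{pro:upper}
  The problem $\Sharp(\beta)$ is in $\AER$. It is in $\AR$ for
  $1/2<\beta\le1$, and is solvable in polynomial time for $\beta>1$.
\end{proposition}

\begin{proof}
  Write $\beta=a/b$ with positive integers $a,b$. The relation
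  $z_i=g_i(u)^+$ is quantifier free. The residual has exponent $\beta$
  if and only if, for some $\epsilon>0$, for all $(u,z)$ satisfying
  these relations and $\|u-p\|^2\le\epsilon$, there is a solution $q$
  with $\epsilon\|u-q\|^{2b}\le\|z\|^{2a}$. For $1/2<\beta\le1$,
  Proposition~\ref{pro:gradient} lets us replace the existence of $q$ by
  \[
    \Big\|\sum_iz_i\nabla g_i(u)\Big\|^{2b}\ge\epsilon\|z\|^{2(2b-a)} .
  \]
  In both cases, Remark~\ref{rem:modulus} applies.

  Let $\beta>1$, and let $\Omega$ be the solution set. Since
  $f_\beta=O(\dist(\cdot\,;\Omega)^\beta)$, the answer is positive
  exactly when $p$ is interior to $\Omega$. This means that every $g_i$
  vanishing at $p$ has zero gradient there and a negative semidefinite
  Hessian, which can be tested in polynomial time. \qed
\end{proof}

\begin{remark}\label{rem:special}
  Two special cases have a universal test for every rational
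  $\beta\le1$. If the $g_i$ are convex, the term $O(\rho^2)$ can be
  dropped from \eqref{eq:taylor}, so \eqref{eq:gradient} is a
  characterization. If $p$ is known to be an isolated solution, the
  distance to the solution set is $\|u-p\|$ near $p$.
\end{remark}

\section{A Nondegenerate Normal Form}

We now replace \eqref{eq:sentence} by a statement about finitely many
simple solutions. The proof uses the critical point method \cite{BPR}
and generic linear perturbations, in the spirit of \cite{DIL}.

\begin{theorem}[normal form]\label{thm:normal}
  From a sentence \eqref{eq:sentence}, one can compute in polynomial
  time a positive integer $R$ and quadratic maps $A(x)$ and $B(x,y)$,
  with integer coefficients, having the following properties.
  \begin{enumerate}
  \item[(i)] One component of $A$ is $\|x\|^2-R^2$, and one component of
    $B$ is $\|y\|^2-R^2$.
  \item[(ii)] The real zero set $Z_A$ of $A$ is finite and nonempty, and
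    the Jacobian of $A$ is invertible on $Z_A$.
  \item[(iii)] The Jacobian of $(A,B)$ is surjective on the real zero
    set $Z_{AB}$ of $(A,B)$.
  \item[(iv)] The sentence is true if and only if the projection
    $Z_{AB}\to Z_A$ is onto.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $\T^n\subset\R^{2n}$ be the product of $n$ unit circles. Replace
  each variable of $h$ by the first coordinate of a circle. Then
  $Q:=h^2$ is a polynomial on $\T^n\times\T^l$, and the sentence is true
  if and only if the continuous function
  \[
    \phi(\xi):=\min_{\eta\in\T^l}Q(\xi,\eta)
  \]
  vanishes on $\T^n$. We write $D$ for the gradient in angular
  coordinates. On a circle with coordinates $(a,b)$, it is the operator
  $a\partial_b-b\partial_a$, so it preserves polynomials.

  \emph{Step 1: equations for a worst point.} Consider the torus
  \[
    \mathcal T:=\T^n\times(\T^l)^{n+1}\times\T^{n+1},
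  \]
  with points $\omega=(\xi,\eta_0,\dots,\eta_n,\mu_0,\dots,\mu_n)$. Let
  $\lambda_j$ be the square of the first coordinate of $\mu_j$. For
  $c\in\R^{2n}$, put
  \[
    \Lambda(c,\omega):=\sum_{j=0}^n\lambda_jQ(\xi,\eta_j)
    +\langle c,\xi\rangle ,
  \]
  and let $V_c\subset\mathcal T$ be defined by
  \begin{equation}\label{eq:kkt}
    \begin{gathered}
      \textstyle\sum_j\lambda_j-1=0,\qquad D_\xi\Lambda(c,\omega)=0,\\
      Q(\xi,\eta_j)-Q(\xi,\eta_0)=0,\qquad D_\eta Q(\xi,\eta_j)=0
      \qquad(0\le j\le n).
    \end{gathered}
  \end{equation}
  Let $\Xi_c$ be the projection of $V_c$ to the coordinate $\xi$.

  Every maximizer $\xi^*$ of $\phi+\langle c,\cdot\rangle$ belongs to
  $\Xi_c$. To see this, consider the compact set of the vectors
  $D_\xi(Q(\xi,\eta)+\langle c,\xi\rangle)\in\R^n$ at $\xi=\xi^*$, where
  $\eta$ runs over the minimizers of $Q(\xi^*,\cdot)$. If its convex
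  hull missed the origin, separation and Danskin's theorem \cite{BS}
  would give a direction of increase for
  $\phi+\langle c,\cdot\rangle$. So, by Carath\'eodory's theorem, the
  origin is a convex combination of $n+1$ of these vectors. This gives a
  solution of \eqref{eq:kkt}.

  \emph{Step 2: $\Xi_c$ is finite for almost every $c$.} Partition the
  algebraic set $\{(c,\omega):\omega\in V_c\}$ into finitely many smooth
  semialgebraic manifolds \cite{BCR}. On each of them, \eqref{eq:kkt}
  gives $d\Lambda=\sum_{i=1}^{2n}\xi_i\,dc_i$, and hence
  \begin{equation}\label{eq:isotropic}
    \sum_{i=1}^{2n}d\xi_i\wedge dc_i=0 .
  \end{equation}
  By Sard's theorem, almost every $c$ is a regular value of the
  projection $(c,\omega)\mapsto c$ on all of these manifolds. Fix such a
  $c$, and let $w$ be tangent to its fiber in one of them. By
  \eqref{eq:isotropic}, $\langle d\xi(w),dc(w')\rangle=0$ for every
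  tangent vector $w'$ of that manifold at the same point. Since $dc$ is
  onto, $d\xi(w)=0$. Thus, $\xi$ is constant on each connected component
  of each fiber. The fibers are semialgebraic, so there are finitely
  many components.

  \emph{Step 3: systems with parameters.} Let $\Sigma_c(\omega)$ be the
  sum of the squares of all the left sides in \eqref{eq:kkt}. For a
  vector $c'$ in the ambient space of $\mathcal T$ and a number
  $\theta>0$, consider
  \begin{align}
    &\omega\in\mathcal T, &&
      D_\omega\big(\Sigma_c(\omega)+\langle c',\omega\rangle\big)=0,
      \label{eq:A}\\
    &\eta\in\T^l, && Q(\xi,\eta)+z^2=\theta .\label{eq:B}
  \end{align}
  Here, $\xi$ is the first block of $\omega$, and membership in a torus
  stands for the equations of its circles. In particular, \eqref{eq:A}
  is a square system. Let $\Psi(\theta,c,c')$ be the conjunction of the
  following statements:
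  \begin{enumerate}
  \item[(a)] the Jacobian of \eqref{eq:A} in $\omega$ is invertible at
    every real solution;
  \item[(b)] the Jacobian of \eqref{eq:B} in $(\eta,z)$ is surjective at
    every real solution of \eqref{eq:A}--\eqref{eq:B};
  \item[(c)] sentence \eqref{eq:sentence} is true if and only if every
    real solution of \eqref{eq:A} extends to a real solution of
    \eqref{eq:B}.
  \end{enumerate}
  A rank condition says that every vector in a certain kernel is zero.
  So, $\Psi$ has polynomial length, bounded degree and a bounded number
  of quantifier blocks. Let $\mathcal R$ be the region of
  Lemma~\ref{lem:small}, with the parameters in the order
  $\theta,c,c'$.

  We find an interior point of $\mathcal R$ at which $\Psi$ holds. Once
  the earlier parameters satisfy their inequalities strictly, the next
  block can be chosen in an open set having the origin in its closure.
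  Hence, it can be taken arbitrarily small and outside any null set.

  Suppose first that the sentence is false, so that
  $\phi^*:=\max\phi>0$. Choose $\theta<\phi^*/2$. Choose $c$ such that
  $\Xi_c$ is finite, and so small that a maximizer $\xi^*$ of
  $\phi+\langle c,\cdot\rangle$ has $\phi(\xi^*)>\phi^*/2$. Take a
  small closed ball $K\subset\T^n$ about $\xi^*$ on which
  $\phi>\phi^*/2$, and with $K\cap\Xi_c=\{\xi^*\}$. On the compact set
  $\{\omega\in\mathcal T:\xi\in K\}$, the function $\Sigma_c$ vanishes
  at an interior point and is positive on the boundary. So, for small
  $c'$, the function $\Sigma_c+\langle c',\cdot\rangle$ has an interior
  minimizer there. This minimizer solves \eqref{eq:A} and has
  $\phi(\xi)>\theta$, so it does not extend to a solution of
  \eqref{eq:B}. Thus, (c) holds. If the sentence is true, then (c) holds
  for all $\theta>0$, $c$ and $c'$.

  In either case, for almost every $c'$ the function
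  $\Sigma_c+\langle c',\cdot\rangle$ is a Morse function on $\mathcal T$
  \cite[Chapter 1, \S7]{GP}. Choose such a $c'$. Then (a) holds, and
  \eqref{eq:A} has a finite nonempty set of solutions, independent of
  $\theta$. Finally, move $\theta$ slightly so that it is a regular
  value of $Q(\xi,\cdot)$ on $\T^l$ for each of these solutions. This
  gives (b) and preserves all the strict inequalities above.

  By Lemma~\ref{lem:small}, $\Psi$ holds on all of $\mathcal R$, and in
  particular at the point defined by \eqref{eq:tower}.

  \emph{Step 4: removing the parameters.} Append the variables and the
  equations \eqref{eq:tower} to \eqref{eq:A}, and substitute the
  variables $w_{iM}$ for the parameters in both systems. Apply degree
  reduction to each system, with its own new variables. All the added
  equations are triangular with nonzero constant diagonal, so they
  preserve (a), (b) and (c). Every coordinate of every real solution is
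  in $[-1,1]$.

  Let $R$ be an integer larger than the number of variables. Let $x$
  consist of the variables of the first system and one slack variable,
  and append $\|x\|^2=R^2$. Let $y$ consist of the remaining variables
  and another slack variable, and append $\|y\|^2=R^2$ to the second
  system. At every solution, each slack variable has exactly two
  possible values, both nonzero. So, the rank conditions and (c) are
  again preserved. The set $Z_A$ is discrete and compact, and it is
  nonempty because every smooth function on $\mathcal T$ has a critical
  point. The resulting maps $A$ and $B$ satisfy (i)--(iv). \qed
\end{proof}

\section{Complexity of Nonconvex Weak Sharp Minima}

For a quadratic map $G$, write $\widehat G(t,X):=t^2G(X/t)$ for its
homogenization.

\begin{lemma}\label{lem:cone}
  Let $G$ be the map $A$ or the map $(A,B)$ of
  Theorem~\ref{thm:normal}. The zero set of $\widehat G$ is the cone
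  $\mathcal C:=\{0\}\cup\{(t,tx):t\in\R,\ G(x)=0\}$, and
  $\dist(w;\mathcal C)^2=O(\|\widehat G(w)\|)$ on the whole space.
\end{lemma}

\begin{proof}
  By the sphere equations, $\widehat G(0,X)=0$ forces $X=0$. This gives
  the zero set, and shows that $\widehat G$ is a submersion at every
  nonzero point of $\mathcal C$. By compactness,
  $\dist(w;\mathcal C)\le C\|\widehat G(w)\|$ for unit vectors $w$.
  Homogeneity gives $\|w\|\dist(w;\mathcal C)\le C\|\widehat G(w)\|$ for
  all $w$, and $\dist(w;\mathcal C)\le\|w\|$. \qed
\end{proof}

The reduction places the universal variable at a scale $t$ and its
witness at a much smaller scale $s$.

\begin{theorem}[gap theorem]\label{thm:gap}
  From a sentence \eqref{eq:sentence} and an integer $N\ge1$ given in
  unary, one can compute in polynomial time a quadratic map $F(v)$ with
  integer coefficients and $F(0)=0$ such that the following hold. Here,
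  $t$ is the first coordinate of $v$, and $\Omega:=F^{-1}(0)$.
  \begin{enumerate}
  \item[(i)] If the sentence is true, then on bounded subsets of
    $\{|t|\le1\}$ every $v$ is within $O(\|F(v)\|^{1/2})$ of a point of
    $\Omega$ with the same $t$. So, $\|F\|$ has exponent $1/2$ at $0$.
  \item[(ii)] If the sentence is false, there is a curve $v(t)\to0$ with
    $\|F(v(t))\|=O(t^{2^{N+2}})$ and $\dist(v(t);\Omega)\ge t^2$ for
    small $t>0$. So, $\|F\|$ does not have exponent $2^{-N}$ at $0$.
  \item[(iii)] In both cases, for $0<\beta\le1/2$, the function
    $\sum_i|F_i|^\beta$ satisfies \eqref{P} and \eqref{D} with a common
    $\alpha>0$ at all $q\in\Omega$ near $0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Take $A$, $B$ and $R$ from Theorem~\ref{thm:normal}. Let
  $v=(t,X,\tau,s_0,\dots,s_N,W,Y)$, write $s:=s_N$, and let $F=0$ be the
  system
  \begin{gather}
    \widehat A(t,X)=0,\label{eq:F1}\\
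    \tau-t^2=0,\qquad s_0(s_0-\tau)=0,\qquad
    s_j-s_{j-1}^2=0\quad(1\le j\le N),\label{eq:F2}\\
    \widehat A(s,W)=0,\qquad\widehat B(s,W,Y)=0,\label{eq:F3}\\
    tW-sX=0 .\label{eq:F4}
  \end{gather}
  For $e\in\{0,1\}$ and vectors $x,y$, let $\gamma_{e,x,y}(t)$ be the
  point with first coordinate $t$ and
  \[
    X=tx,\qquad\tau=t^2,\qquad s_j=e\,t^{2^{j+1}},\qquad W=sx,\qquad
    Y=sy .
  \]
  For $e=0$, it does not depend on $y$. By Lemma~\ref{lem:cone},
  $\Omega$ is the union of the curves $\gamma_{0,x,0}$ with $x\in Z_A$
  and the curves $\gamma_{1,x,y}$ with $(x,y)\in Z_{AB}$. Call
  $x\in Z_A$ \emph{bad} if it is not in the projection of $Z_{AB}$. Let
  $\Gamma$ be the union of the curves $\gamma_{1,x,0}$ with $x$ bad. It
  is empty exactly when the sentence is true.

  \emph{Claim.} On a bounded subset of $\{|t|\le1\}$, every $v$ is
  within $O(\delta)$ of a point of $\Omega\cup\Gamma$ with the same $t$,
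  where $\delta:=\|F(v)\|^{1/2}$.

  On such a set, $\delta$ is bounded, so $\delta^2=O(\delta)$. We have
  $\min\{|s_0|,|s_0-\tau|\}\le\delta$. Hence, \eqref{eq:F2} gives
  $e\in\{0,1\}$ with $s_j=e\,t^{2^{j+1}}+O(\delta)$ for all $j$. In
  particular,
  \begin{equation}\label{eq:st}
    |s|\le|t|+O(\delta).
  \end{equation}
  Apply Lemma~\ref{lem:cone} to \eqref{eq:F1}. Since $Z_A$ is nonempty
  and bounded, there is $x\in Z_A$ with $X=tx+O(\delta)$. Apply the
  lemma also to \eqref{eq:F3}. If $Z_{AB}$ is empty, we get
  \begin{equation}\label{eq:tiny}
    (s,W,Y)=O(\delta).
  \end{equation}
  Otherwise, there is $(x',y)\in Z_{AB}$ with
  $(W,Y)=s(x',y)+O(\delta)$. If $x'=x$, then
  $v=\gamma_{e,x,y}(t)+O(\delta)$, as required. If $x'\ne x$, then
  $\|x'-x\|$ is bounded below, because $Z_A$ is finite. In that case,
  \eqref{eq:F4} gives
  \[
    |t|\,|s|=O\big(\delta^2+(|t|+|s|)\delta\big).
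  \]
  So, $\min\{|t|,|s|\}=O(\delta)$, and \eqref{eq:st} again gives
  \eqref{eq:tiny}. Finally, when \eqref{eq:tiny} holds, we have
  $v=\gamma_{e,x,y'}(t)+O(\delta)$ for every $y'$ with $\|y'\|\le R$.
  Take $y'=0$ if $x$ is bad, and $(x,y')\in Z_{AB}$ otherwise. This
  proves the claim, and with it (i).

  For (ii), let $x$ be bad and put $v(t):=\gamma_{1,x,0}(t)$. The only
  nonzero block of $F(v(t))$ is $s^2B(x,0)=O(t^{2^{N+2}})$. Suppose that
  a point $\gamma_{e,x',y}(t')$ on one of the curves forming $\Omega$ is
  at distance less than $t^2$ from $v(t)$. Then $|t'-t|<t^2$ and
  $\|t'x'-tx\|<t^2$, so $\|x'-x\|<(1+R)t$. For small $t$, this forces
  $x'=x$, and hence $e=0$. But then the two coordinates $s_0$ differ by
  $t^2$, a contradiction.

  For (iii), put $f:=\sum_i|F_i|^\beta$. Near the origin, the claim
  gives
  \[
    f\ge\|F\|^{1/2}\ge\alpha\dist(\cdot\,;\Omega\cup\Gamma)
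  \]
  for some $\alpha>0$. The set $\Gamma$ is closed and meets $\Omega$ at
  most at the origin. There, each of its finitely many curves is tangent
  to a curve of $\Omega$, since
  $\gamma_{1,x,0}'(0)=\gamma_{0,x,0}'(0)$. Therefore,
  $\hat T_{\Omega\cup\Gamma}(q)=\hat T_\Omega(q)$ for every
  $q\in\Omega$. In finite dimensions, the contingent derivative of the
  distance to a set, at a point of the set, is the distance to the
  contingent cone; see \cite[Section 4]{KM}. This gives \eqref{P}, and
  hence \eqref{D}. \qed
\end{proof}

\begin{theorem}[trichotomy for quadratic systems]\label{thm:main}
  Let $\beta>0$ be rational. The problem $\Sharp(\beta)$ is solvable in
  polynomial time if $\beta>1$, is $\AR$-complete if $1/2<\beta\le1$,
  and is $\AER$-complete if $\beta\le1/2$. In the last case, it is
  already hard on instances for which $f_\beta$ satisfies \eqref{P} and
  \eqref{D}, with a common modulus, at all solutions near $p$.
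\end{theorem}

\begin{proof}
  The upper bounds are in Proposition~\ref{pro:upper}. For
  $\beta\le1/2$, apply Theorem~\ref{thm:gap} with $2^{-N}\le\beta$.

  Let $1/2<\beta\le1$. Given a quadratic map $G$ on $\R^n$, consider at
  the origin the system
  \[
    -t\le X_i\le t\quad(1\le i\le n),\qquad
    t^5-\|\widehat G(t,X)\|^2\le0 .
  \]
  Suppose that $G$ has no zero in $[-1,1]^n$. Then
  $\|\widehat G\|^2\ge ct^4$, with $c>0$, on the cone defined by the
  linear inequalities. Near the origin, the solution set is this cone,
  and Hoffman's bound \cite{BS} gives exponent $1$.

  Suppose instead that $G(x)=0$ with $x\in[-1,1]^n$. The residual at
  $(t,tx)$ is $t^5$ for $t>0$. A solution within distance $t/2$ of this
  point has $\|\widehat G\|\ge(t/2)^{5/2}$, and $\widehat G$ has
  Lipschitz constant $O(t)$ on that ball. So, the distance to the
  solution set is at least a constant multiple of $t^{3/2}$, and no
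  exponent exceeds $3/10$. Proposition~\ref{pro:known}(i) and
  Remark~\ref{rem:degree} now give $\AR$-hardness. \qed
\end{proof}

\begin{corollary}[no universal characterization]\label{cor:no}
  Let $0<\beta\le1/2$ be rational, and suppose that $\ER\ne\AR$. No
  polynomial time algorithm transforms each instance of $\Sharp(\beta)$
  into an equivalent universal sentence, and none transforms each
  instance into an equivalent existential sentence. This remains true
  for the instances satisfying \eqref{P} and \eqref{D} as in
  Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
  Such an algorithm would put $\AER$, which contains both $\ER$ and
  $\AR$, inside one of these two classes. Taking complements gives
  $\ER=\AR$. \qed
\end{proof}

By Remark~\ref{rem:modulus}, the corollary also covers conditions like
\eqref{eq:gradient}, which involve an unspecified modulus and
neighborhood. It does not cover conditions that refer to the geometry of
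$\Omega$, since these can hide a quantifier. The next result shows that
\eqref{P} does so.

\begin{proposition}[complexity of the primal condition]
  Given a system of rational quadratic inequalities and a rational
  solution $p$, it is $\AER$-complete to decide whether $f_1$ satisfies
  \eqref{P} at $p$ for some $\alpha>0$.
\end{proposition}

\begin{proof}
  We have $f_1^-(p;w)=\sum\langle\nabla g_i(p),w\rangle^+$, the sum
  being over the active constraints. This function vanishes exactly on
  the linearized cone $\mathcal L$, which contains $\hat T_\Omega(p)$.
  By Hoffman's bound, \eqref{P} holds for some $\alpha$ if and only if
  $\hat T_\Omega(p)=\mathcal L$, which is the Abadie constraint
  qualification. It says that, for all $w\in\mathcal L$ and
  $\epsilon>0$, there are $0<t<\epsilon$ and $w'$ with
  $\|w'-w\|^2<\epsilon$ and $p+tw'\in\Omega$. So, the problem is in
  $\AER$.

  Given \eqref{eq:sentence}, consider at the origin the system
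  \[
    |X_i|\le t,\qquad|Y_j|\le t^2,\qquad t^{2d_0+2}h(X/t,Y/t^2)=0 .
  \]
  The last left side is a polynomial divisible by $t^2$. Therefore,
  \[
    \mathcal L=\{(t,t\xi,0):t\ge0,\ \xi\in[-1,1]^n\}.
  \]
  The nonzero solutions are the points $(t,t\xi,t^2\eta)$ with $t>0$,
  with $\xi$ and $\eta$ in their cubes, and with $h(\xi,\eta)=0$. By
  compactness, $(1,\xi,0)\in\mathcal L$ is in the contingent cone
  exactly when such an $\eta$ exists. So, the two cones agree if and
  only if the sentence is true. Degree reduction replaces both cones by
  their images under the same injective linear map. \qed
\end{proof}

\subsection{Constrained Weak Sharp Minima and Quadratic Growth}

Consider the program
\begin{equation}\label{eq:qcqp}
  \min_{u\in S}f(u),\qquad S:=\{u:g_i(u)\le0\text{ for all }i\},
\end{equation}
with rational quadratic $f$ and $g_i$, and a given rational $p\in S$.
The Mangasarian--Fromovitz constraint qualification (MFCQ) holds at $p$
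if some direction has a negative inner product with the gradient of
every active constraint.

\begin{theorem}[complexity of growth conditions]\label{thm:growth}
  Fix a rational $m\ge1$, and consider the question whether $p$ is a
  local weak sharp minimizer of order $m$.
  \begin{enumerate}
  \item[(i)] For \eqref{eq:qcqp}, this question and its global version
    are $\AER$-complete. They are already hard when $f$ is linear, $S$
    is compact and $p$ is known to be a minimizer.
  \item[(ii)] For \eqref{eq:qcqp} with MFCQ at $p$, the question is
    $\AR$-complete if $m<2$, and $\AER$-complete if $m\ge2$.
  \item[(iii)] For unconstrained minimization of a rational polynomial
    of degree four, the question is $\AER$-complete if $m\ge4$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Write $m=a/b$. That $p$ is a minimizer is a universal statement.
  Growth says that, for some $\epsilon>0$ and all $u\in S$ with
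  $\|u-p\|^2\le\epsilon$, there is $q\in S$ with $f(q)=f(p)$ and
  $\epsilon\|u-q\|^{2a}\le(f(u)-f(p))^{2b}$. In the global version, the
  restriction on $u$ is dropped. By Remark~\ref{rem:modulus}, all the
  questions are in $\AER$.

  For (i), take $F$ from Theorem~\ref{thm:gap} with $2^N>m$, and
  minimize $z$ subject to
  \[
    |F_i(v)|\le z^2,\qquad z\ge0,\qquad t^2\le1,\qquad
    \|v\|^2+z^2\le3R^2+N+3 .
  \]
  Every zero of $F$ with $|t|\le1$ satisfies the last constraint with
  $z=0$, so these points are exactly the minimizers. If the sentence is
  true, the distance from a feasible point to the minimizers is $O(z)$.
  Since $S$ is compact, the origin is a global weak sharp minimizer of
  order $m$. If the sentence is false, the feasible points
  $(v(t),\|F(v(t))\|^{1/2})$ have cost $O(t^{2^{N+1}})$ and distance at
  least $t^2$. So, even local growth of order $m$ fails.

  For (ii), given an instance of $\Sharp(1/m)$, minimize $z$ subject to
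  $g_i(v)\le z$ and $z\ge0$. Increasing $z$ verifies MFCQ. The least
  feasible $z$ over $v$ is comparable to $r(v)$. Hence, growth of order
  $m$ at $(p,0)$ is equivalent to the exponent $1/m$, and both hardness
  statements follow from Theorem~\ref{thm:main}.

  For membership in $\AR$ when $m<2$, let $p$ be a minimizer of
  \eqref{eq:qcqp}, and let $r$ be the residual of the system $g_i\le0$,
  $f-f(p)\le0$. On $S$, we have $r=f-f(p)$. By MFCQ and Robinson's error
  bound \cite{BS}, each $u$ near $p$ is within $O(r(u))$ of some
  $u'\in S$, and then $r(u')=O(r(u))$. So, growth of order $m$ holds if
  and only if $r$ has exponent $1/m$. Now apply
  Proposition~\ref{pro:upper}.

  For (iii), the polynomial $\|F\|^2$ has growth of order $m$ at the
  origin exactly when $\|F\|$ has exponent $2/m$. As $2/m\le1/2$,
  Theorem~\ref{thm:gap} applies. \qed
\end{proof}

\section{Application}

We return to the penalty of \cite{KM}. Let
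$St(n,k):=\{U\in\R^{n\times k}:U^TU=I_k\}$, with the induced metric. For
a set $I$ of positions, put
\[
  f_{\beta,I}(U):=\sum_{(i,j)\in I}(U_{ij}^-)^\beta .
\]
These penalties reproduce the local exponents of all quadratic systems.
The first step of the proof is von Staudt's geometric arithmetic, as
used in Mn\"ev's universality theorem \cite{Mnev}.

\begin{proposition}[universality of sign constraints]\label{pro:stiefel}
  From a system of rational quadratic inequalities with residual $r$,
  and a rational solution $p$, one can compute in polynomial time a
  rational point $P$ of a Stiefel manifold and a set $I$ with
  $f_{1,I}(P)=0$, such that $f_{1,I}$ at $P$ and $r$ at $p$ have the
  same exponents in $(0,1]$.
\end{proposition}

\begin{proof}
  We may assume that $p=0$ and that the $g_i(v)$ have integer
  coefficients.

  \emph{Step 1: arithmetic by orthogonality.} Represent the points and
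  lines of the projective plane by vectors of $\R^3$, so that incidence
  is orthogonality. The affine point $(x,y)$ is represented by
  $(x,y,1)$, and the direction of slope $x$ by $(1,x,0)$. A line is
  represented by $(x,-1,z)$ if it has slope $x$ and intercept $z$, by
  $(1,0,-x)$ if it is vertical with abscissa $x$, and by $(0,0,1)$ if it
  is at infinity. Encode a number $x$ by the point $[x]:=(x,x,1)$.

  Start with the four points $(1,0,0)$, $(0,1,0)$, $[0]$ and $[1]$, the
  diagonal joining $[0]$ and $[1]$, and the input points $[v_i]$ on the
  diagonal. Further objects are obtained by joins and meets. The first
  two points give the line at infinity, and the horizontal and vertical
  lines through any affine point. These let us pass from $[x]$ and $[y]$
  to the affine point $(x,y)$, and back. The line through $(0,0)$ and
  $(1,x)$ meets the line at infinity in the direction of slope $x$. The
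  line with this direction through $(0,z)$ meets the vertical through
  $[y]$ at $(y,xy+z)$. Thus, we can construct $[xy+z]$ from $[x]$, $[y]$
  and $[z]$. The line of slope $1$ through $(0,1)$ meets the horizontal
  through $[0]$ at $(-1,0)$, which gives $[-1]$. For all values of the
  variables, every join used is a join of two distinct points, and every
  meet is a meet of two distinct lines.

  Using binary expansions of the coefficients, construct the output
  points $[-g_i(v)]$ in polynomially many steps. Let
  $a_1(v),\dots,a_k(v)$ be the representatives of all the objects, in
  order of construction. The $a_j(0)$ are integer vectors of polynomial
  bit length. Let $\mathcal E$ be the set of the incidences imposed:
  each input point is incident to the diagonal, and each join or meet is
  incident to the two objects defining it.

  \emph{Step 2: zero and sign constraints.} Form the matrix with columns
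  $a_j(v)$. For every pair $i<j$ not in $\mathcal E$, append a row with
  the entry $1$ in column $i$ and the entry
  $-\langle a_i(v),a_j(v)\rangle$ in column $j$. The columns are now
  orthogonal. If a column has squared norm $\nu$ at $v=0$, use the
  binary expansion of $\nu^2-\nu$ to write this number as a sum of
  polynomially many integer squares. Append their square roots to that
  column, each in a new row. The entries just specified are called free,
  and the other entries of the appended rows are zero. Normalizing the
  columns gives a smooth map $v\mapsto U(v)\in St(n,k)$ for which
  $P':=U(0)$ is rational.

  Let $J$ consist of the positions in the appended rows that are not
  free, and the six zero positions of $a_1,a_2,a_3$. Let $I_0$ consist
  of the first positions of the output columns. On $St(n,k)$, put
  \[
    r_0(U):=\sum_{(i,j)\in J}|U_{ij}|+\sum_{(i,j)\in I_0}U_{ij}^- .
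  \]
  Let $L_J$ be the linear space of the matrices vanishing on $J$. We
  check that, on $L_J$, the equations of $St(n,k)$ have independent
  differentials at $P'$. The orthogonality equations for the pairs in
  $\mathcal E$ involve only the first three rows. They are block
  triangular, because each vector is required to be orthogonal to at
  most two earlier ones, which are linearly independent. The equation
  for any other pair $i<j$ has a nonzero derivative in the entry of
  column $j$ in the row of that pair, and this entry occurs in no other
  orthogonality equation. Finally, scaling one column preserves all
  these equations and changes only the norm of that column.

  So, $L_J$ is transversal to $St(n,k)$ at $P'$. Near $P'$, the set
  $\Sub:=L_J\cap St(n,k)$ is a submanifold, and
  $\dist(\cdot\,;\Sub)=O(r_0)$.

  Let $U\in\Sub$ be near $P'$, and let $b_j\in\R^3$ consist of the first
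  three entries of its $j$th column. Let $\Delta$ be the positive
  diagonal matrix with diagonal $b_4$. Replace $b_j$ by
  $\Delta^{-1}b_j$ for points and by $\Delta b_j$ for lines. This
  preserves the incidences in $\mathcal E$ and puts the first four
  points in their standard positions. The input points then lie on the
  diagonal, and their abscissas define a smooth map $v=\pi(U)$. By
  induction along the construction, the $j$th modified vector is a
  multiple of $a_j(v)$, and the factor is positive by continuity. Hence,
  the first entry of the $i$th output column is $-g_i(v)$ times a
  positive continuous function. So, $r_0\asymp r\circ\pi$ on $\Sub$.
  Since $\pi(U(v))=v$, the map $\pi$ is a submersion near $P'$. By
  Lemma~\ref{lem:transfer}, $r_0$ and $r$ have the same exponents in
  $(0,1]$.

  \emph{Step 3: nonnegativity constraints only.} Write a matrix of
  $St(2n,n+k)$ as $(C\,|\,W)$, where $C$ has $n$ columns. Group its rows
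  in pairs, so that the entries $C_{il}$ and $W_{ij}$ are vectors of
  $\R^2$. Define $P$ by
  \[
    C_{ii}=(\tfrac35,\tfrac45),\qquad C_{il}=0\quad(i\ne l),\qquad
    W_{ij}=P'_{ij}\,(\tfrac45,-\tfrac35).
  \]
  Let $I$ contain all positions of $C$, both positions of $W_{ij}$ for
  $(i,j)\in J$, and the first position of $W_{ij}$ for $(i,j)\in I_0$.
  Then $f_{1,I}(P)=0$.

  Put $\mu:=\max_{i\ne l}\|C_{il}\|_1$. Near $P$, the coordinates of
  each $C_{ii}$ lie in $[1/2,1]$. Orthogonality of the columns $i\ne l$
  gives
  \[
    \tfrac12(\|C_{il}\|_1+\|C_{li}\|_1)-\tfrac32f_{1,I}
    \le\langle C_{ii},C_{il}\rangle+\langle C_{li},C_{ll}\rangle
    =O(\mu^2).
  \]
  As $\mu$ is small, we get $\mu=O(f_{1,I})$. Let $\Sub'$ be the
  submanifold on which $\mu=0$. Deleting the off-diagonal blocks of $C$
  and normalizing its columns changes $C$ by $O(\mu)$. The map
  $(C\,|\,W)\mapsto C\in St(2n,n)$ is a submersion. Therefore,
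  $\dist(\cdot\,;\Sub')=O(f_{1,I})$.

  On $\Sub'$, the $C_{ii}$ are unit vectors and
  $W_{ij}=U_{ij}C_{ii}^\perp$ with $U\in St(n,k)$, where
  $(a,b)^\perp:=(b,-a)$. This identifies $\Sub'$ with
  $\T^n\times St(n,k)$. Near $P$, the first coordinate of
  $C_{ii}^\perp$ is positive and the second is negative. So,
  $f_{1,I}\asymp r_0(U)$ on $\Sub'$, and Lemma~\ref{lem:transfer}
  finishes the proof. \qed
\end{proof}

\begin{theorem}[trichotomy on Stiefel manifolds]\label{thm:stiefel}
  Fix a rational $\beta>0$. Given a rational $P\in St(n,k)$ and a set
  $I$ of positions at which $P$ is nonnegative, consider the question
  whether $P$ is a local weak sharp minimizer of $f_{\beta,I}$ on
  $St(n,k)$. It is solvable in polynomial time if $\beta>1$, is
  $\AR$-complete if $1/2<\beta\le1$, and is $\AER$-complete if
  $\beta\le1/2$.
\end{theorem}

\begin{proof}
  Since $f_{\beta,I}\asymp f_{1,I}^\beta$, hardness follows from
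  Theorem~\ref{thm:main} and Proposition~\ref{pro:stiefel}. For
  $\beta\le1$, apply Lemma~\ref{lem:transfer} with $\Sub=St(n,k)$. It
  reduces the question to $\Sharp(\beta)$ for the system $U^TU=I_k$,
  $U_{ij}\ge0$ for $(i,j)\in I$, which gives the upper bounds.

  For $\beta>1$, as in Proposition~\ref{pro:upper}, the answer is
  positive exactly when $P$ is interior to the zero set of
  $f_{\beta,I}$. This holds if and only if $P_{ij}>0$ for all
  $(i,j)\in I$. Indeed, a zero entry can be made negative by a small
  rotation of its row with a row in which its column is nonzero. \qed
\end{proof}

\section{Concluding Remarks}

For quadratic systems and for sign constraints on Stiefel manifolds, the
exponent $1/2$ separates two regimes. For exponents in $(1/2,1]$, local
weak sharpness is equivalent to a gradient inequality. At $1/2$ and
below, it is as hard as an arbitrary $\forall\exists$ sentence over the
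reals. By Remark~\ref{rem:special}, both nonconvexity and nonisolated
solutions play a part in this jump. The completeness results are
unconditional, while Corollary~\ref{cor:no} depends on the unproved
separation $\ER\ne\AR$.

On the Stiefel manifold, we treated the local property at a given point;
the complexity of the global property for $f_{\beta,I}$ is not settled
here. Neither is that of quadratic growth when MFCQ is strengthened to
linear independence of the active gradients.

\end{document}
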